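# When Is Finite-Horizon Input Design Convex? A Sharp Threshold on the Number of Experiments for ARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many experiments make input design for ARX systems a convex problem. We consider open-loop inputs of finite length, designed for a given model under energy constraints. The experiments either start at rest or must be informative from every initial state. If the past data fall short of the desired information in $r$ directions, then $r$ experiments attain the value of the semidefinite relaxation, whatever the model order, the number of inputs and the pole locations. This threshold is sharp in the worst case. With $r-1\ge1$ experiments, it is NP-hard to approximate the optimal value within a factor almost exponential in the instance size. Hardness holds with one input if the initial state is arbitrary, and with $r$ inputs from rest. Experiments designed for arbitrary initial states can be run consecutively on one trajectory, whose length is optimal in the worst case.

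**Index Terms:** Input Design, Semidefinite Programming, Computational Complexity

## I. Introduction

The covariance of the data in an identification experiment is quadratic in the input, so maximizing it is a non-convex problem. The usual relaxation replaces the outer product of the input by a positive semidefinite matrix. A solution of rank $N$ then describes $N$ separate experiments that share the energy budget, and the relaxation is only useful if $N$ is small.

Chatzikiriakos, Song, Rank and Iannelli [1] state for periodic inputs that the leading eigenvectors of the relaxed solution give one globally optimal experiment. They follow a similar statement of Manchester [2] for finite horizons. Both arguments hold the least excited direction fixed while the input varies, and Section IV shows that both rounding rules can fail. The intuition behind them is nevertheless useful: one deficient direction should require one experiment. We prove the corresponding statement for any number of directions, and show that it cannot be improved.

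*Classical input design:* For long experiments, the information matrix is affine in the input spectrum, which makes the design convex [3]. At a finite horizon, convexity is classically restored by mixing experiments [4]. Carathéodory's theorem and the rank bounds for semidefinite programs [5], [6] limit the size of the mixture, but their bounds grow with the model order and the number of constraints. For a single experiment, [7] uses local optimization, while [8] obtains a convex problem by assuming a circulant regression matrix. The static problem with prior information is solved in [9].

*Finite sample identification and active learning:* The algorithm of [10] solves a non-convex E-optimal design problem in every episode. In [11], all eigenvectors of a relaxed solution are played in turn, which reproduces the relaxation in the limit of long episodes. The method of [12] optimizes the covariance of a centered random input. These works do not determine how many experiments are needed at a fixed horizon.

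### A. Contribution

Let $r$ be the number of directions in which the past data fall short of the desired information. For the criterion of [1], this is the number of eigenvalues of the past covariance below the optimal level. If only $r_0$ linear combinations of the coefficient columns are of interest, then $r\le r_0$. For open-loop designs on a given model, we prove the following.

1. **With $r$ experiments the relaxation is exact** (Theorem 1). This holds from rest and for arbitrary initial states, without stability, and under any number of energy constraints on causally filtered inputs. In particular, one experiment is optimal for one linear combination, however many inputs the system has.
2. **With one experiment fewer the problem is inapproximable** (Theorem 4). This holds for arbitrary initial states with any number of inputs, and from rest when there are more inputs than experiments. Under a total energy constraint, the remaining case from rest is again convex (Proposition 1).
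3. **Resets can be traded for time** (Theorem 2). One trajectory of length $rT$ matches any number of length-$T$ experiments designed for arbitrary initial states, with the same total energy. The length $rT$ is optimal in the worst case. Theorem 3 gives a finite sample error bound on the noisy system.

We use several known ideas. Describing a design through the weights of a linear estimator goes back to Elfving [13]. Our delay argument is a finite version of inner-outer factorization, related to Robinson's energy delay theorem [14] and to the factorization used by Sarason [15]. The new step is to apply it to the estimator weights, which removes the dependence on the inputs and the constraints. Large gains that amplify a hardness gap also appear in the work of Bansal and Xu [16] on static designs under partition constraints.

### B. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A symmetric matrix $R$ has $n_+(R)$ positive eigenvalues. For $U\succeq0$, $\mathrm{tail}_r(U)$ is the sum of all but the $r$ largest eigenvalues. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. We set $[n]=\{0,\dots,n-1\}$.

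## II. Preliminaries and problem statement

Consider the ARX system

$$y_t=\sum_{i=1}^pA_iy_{t-i}+\sum_{i=1}^qB_iu_{t-i}+\Sigma_w^{1/2}w_t=\theta x_t+\Sigma_w^{1/2}w_t,\tag{1}$$

with $y_t\in\mathbb R^{n_y}$, $u_t\in\mathbb R^{n_u}$ and independent standard Gaussian $w_t$. The covariates $x_t=(y_{t-1},\dots,y_{t-p},u_{t-1},\dots,u_{t-q})\in\mathbb R^{n_x}$ obey

$$x_{t+1}=\mathcal Ax_t+\mathcal B_uu_t+\mathcal B_w\Sigma_w^{1/2}w_t,\qquad \mathcal A=\mathcal A_0+\mathcal B_w\theta.\tag{2}$$

Here $\mathcal A_0$ shifts the lags, while $\mathcal B_u$ and $\mathcal B_w$ insert the newest input and output. We do not assume stability. As in [1], inputs are designed for the noise-free response of a given model. Noise and model error return in Section III-B.

An *experiment* is a vector $u=(u_0,\dots,u_{T-1})\in\mathbb R^{n_uT}$. Let $X(u)=[x_1\ \cdots\ x_T]$ be its noise-free response from $x_0=0$. We treat two settings, each with a subspace $\mathcal W\subseteq\mathbb R^T$.

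- **(R)** Every experiment starts at rest, and $\mathcal W=\mathbb R^T$.
- **(A)** The initial states are arbitrary, and $\mathcal W=\{a:\sum_{t=1}^Ta_t\mathcal A^t=0\}$.

Let $\Pi$ be the orthogonal projector onto $\mathcal W$, and let $\Gamma$ be the linear map on symmetric matrices with $\Gamma(uu^\top)=X(u)\Pi X(u)^\top$. We identify experiments $u^1,\dots,u^N$ with $U=\sum_ju^ju^{j\top}$. In setting (R), $\Gamma(U)$ is their total covariance. In setting (A), it is the covariance that they guarantee.

**Lemma 1.** *In setting (A), $\Gamma(U)\succeq R$ holds if and only if the noise-free experiments satisfy $\sum_j\sum_{t=1}^Tx_t^jx_t^{j\top}\succeq R$ for all initial states $x_0^1,\dots,x_0^N$.*

*Proof.* From $x_0=\xi$, the response is $X=X(u)+X_0(\xi)$, where $X_0(\xi)=[\mathcal A\xi\ \cdots\ \mathcal A^T\xi]$. Since $X_0(\xi)\Pi=0$, we have $XX^\top\succeq X\Pi X^\top=\Gamma(uu^\top)$.

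Conversely, call $v$ generic if every polynomial $\phi$ with $v^\top\phi(\mathcal A)=0$ satisfies $\phi(\mathcal A)=0$. Generic vectors are dense, since the others lie in finitely many proper subspaces, one for each irreducible factor of the minimal polynomial. For generic $v$, the subspace $\{X_0(\xi)^\top v:\xi\in\mathbb R^{n_x}\}$ has orthogonal complement $\mathcal W$. Each experiment therefore has an initial state with $X^\top v=\Pi X(u)^\top v$. Hence $v^\top\Gamma(U)v\ge v^\top Rv$ for generic $v$, and by continuity for all $v$. ∎

Let $Z$ delay a finite sequence by one step, inserting a zero at the start and dropping the last entry. The admissible designs are

$$\mathcal U=\{U\succeq0:\ \operatorname{Tr}U\le E,\ \ \operatorname{Tr}(Q_iU)\le E_i\text{ for all }i\},$$

with positive budgets $E,E_i$ and a finite, possibly empty, list of symmetric matrices $Q_i$.

**Assumption 1.** Delaying an input does not increase its cost, that is, $Z^\top Q_iZ\preceq Q_i$.

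Since $Z$ is nilpotent, this implies $Q_i\succeq0$. The assumption holds whenever $u^\top Q_iu$ is the energy, up to a given time in the experiment, of a causal time-invariant filter driven by $u$ from rest. Examples are the energy of each actuator and the energy of the forced output of one or several models.

Let $S\succeq0$ be the covariance of the past data, and let $\theta K$ with $K\ne0$ be the quantity of interest. The design problem with $N$ experiments is

$$J_N=\max\{\lambda:\ U\in\mathcal U,\ \operatorname{rank}U\le N,\ S+\Gamma(U)\succeq\lambda KK^\top\}.\tag{3}$$

For $K=I$, this is the criterion of [1] with the finite-horizon covariance in place of its steady-state approximation. Dropping the rank constraint gives a semidefinite program with value $J_\infty$. The number of deficient directions is

$$r^*=n_+(J_\infty KK^\top-S)\le\operatorname{rank}K.$$

Our proofs use the following form of Douglas' lemma [17].

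**Lemma 2.** *Let $D\succeq0$, $H\in\mathbb R^{n_x\times r}$ and $U=\sum_ju^ju^{j\top}$. Then $D+\Gamma(U)\succeq HH^\top$ if and only if there are $d\in\mathbb R^{n_x\times r}$ and weights $a^j\in\mathbb R^{T\times r}$, with columns in $\mathcal W$, such that*

$$H=D^{1/2}d+\sum_jX(u^j)a^j,\qquad d^\top d+\sum_ja^{j\top}a^j\preceq I.\tag{4}$$

*Proof.* Put $Y=[D^{1/2}\ \ X(u^1)\Pi\ \cdots\ X(u^N)\Pi]$. Then $YY^\top\succeq HH^\top$ if and only if $H=YC$ for some $C$ with $\|C\|\le1$. Split $C$ into blocks and multiply all but the first by $\Pi$. ∎

## III. Active learning for ARX systems

We modify the relaxation by a small penalty on early excitation. With $\Omega=\operatorname{diag}(T,T-1,\dots,1)\otimes I_{n_u}$ and $\eta>0$, consider

$$\max_{U\in\mathcal U,\ \lambda\ge0}\ \lambda-\eta\operatorname{Tr}(\Omega U)\quad\text{s.t.}\quad S+\Gamma(U)\succeq\lambda KK^\top.\tag{5}$$

**Algorithm 1** (one episode of online design)

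*Require:* estimate $\hat\theta$, matrices $S,K$, horizon $T$, energy $E$, penalty $\eta$.

1. Form $\Gamma$ from $\hat\theta$ in setting (A).
2. Solve (5) to obtain $(U,\lambda)$.
3. Factor $U=\sum_{j=1}^Nu^ju^{j\top}$ with $N=\operatorname{rank}U$.
4. Apply $u^1,\dots,u^N$ consecutively, with no pause or reset.

Section III-A shows that $N\le r^*$. Section III-B analyzes the resulting trajectory, and Section III-C treats smaller numbers of experiments.

### A. Convexified input design

**Theorem 1.** *Consider either setting under Assumption 1. Let $R$ be symmetric with $n_+(R)\le r$, and suppose that $\mathcal F=\{U\in\mathcal U:\Gamma(U)\succeq R\}$ is nonempty. Then every $U\in\mathcal F$ satisfies*

$$\mathrm{tail}_r(U)\le\operatorname{Tr}(\Omega U)-\min_{U'\in\mathcal F}\operatorname{Tr}(\Omega U').\tag{6}$$

*In particular, every minimizer of $\operatorname{Tr}(\Omega U)$ over $\mathcal F$ has rank at most $r$.*

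*Proof.* The minimum exists because $\mathcal F$ is compact. We show that all but $r$ experiments can be delayed without leaving $\mathcal F$.

*Part 1: Weights.* Write $R=HH^\top-D$ with $H\in\mathbb R^{n_x\times r}$ and $D\succeq0$. Factor $U=\sum_{j=1}^Nu^ju^{j\top}$ with $N\ge r$, adding zero vectors if needed. Lemma 2 gives $d$ and $a^1,\dots,a^N$ satisfying (4).

*Part 2: Rotation.* For an orthogonal $N\times N$ matrix $O$, replace $(u^i,a^i)$ by $(\sum_jO_{ij}u^j,\sum_jO_{ij}a^j)$. Since $X(u)$ is linear in $u$, this changes neither $U$ nor the two sums in (4). The last rows of $a^1,\dots,a^N$ form an $N\times r$ matrix. By a QR factorization of this matrix, we can choose $O$ so that the last row of $a^j$ vanishes for every $j>r$.

*Part 3: Delay.* Let $a$ be a column of such an $a^j$, so that $a_T=0$. Then $\sum_t(Za)_t\mathcal A^t=\mathcal A\sum_ta_t\mathcal A^t$, which shows $Za\in\mathcal W$ in both settings. The delay discards only a zero row, so $(Za^j)^\top Za^j=a^{j\top}a^j$. By time invariance, $X(Zu^j)=[0\ x_1\ \cdots\ x_{T-1}]$, where the $x_t$ are the columns of $X(u^j)$. Therefore

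$$X(Zu^j)\,Za^j=X(u^j)\,a^j.$$

Thus (4) still holds after replacing $(u^j,a^j)$ by $(Zu^j,Za^j)$ for all $j>r$. The new design is

$$U'=U-V+ZVZ^\top,\qquad V=\sum_{j>r}u^ju^{j\top}.$$

Lemma 2 gives $\Gamma(U')\succeq R$. Assumption 1 and $Z^\top Z\preceq I$ give $U'\in\mathcal U$.

*Part 4: Conclusion.* Since $\Omega-Z^\top\Omega Z=I$, we have $\operatorname{Tr}(\Omega U)-\operatorname{Tr}(\Omega U')=\operatorname{Tr}V$. The matrix $U-V$ has rank at most $r$, so Weyl's inequalities give $\operatorname{Tr}V\ge\mathrm{tail}_r(U)$. ∎

**Corollary 1.** *Consider either setting under Assumption 1, and let $N\ge r^*$.*

1. *$J_N=J_\infty$.*
2. *Every solution of (5) has $\operatorname{rank}U\le r^*$ and $\lambda\ge J_\infty-\eta TE$.*
3. *For rational data with $S\succ0$, one can compute $N$ admissible experiments of value at least $(1-\epsilon)J_\infty$ in time polynomial in $T$, the bit length of the data and $\log(1/\epsilon)$.*

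*Proof.* For $\lambda\le J_\infty$ we have $n_+(\lambda KK^\top-S)\le r^*$. The first two claims follow from Theorem 1 and $\operatorname{Tr}(\Omega U)\le TE$.

For the third, choose positive rationals $\lambda_0$ and $\zeta\le E$ of polynomial bit length with $\lambda_0KK^\top\preceq S$ and $\zeta\Gamma(I)\preceq\epsilon S/4$. Set $\eta=\epsilon\lambda_0/(4TE)$. The feasible set of (5) contains a ball and is contained in a ball, both with radii of polynomial bit length. The ellipsoid method [18] therefore finds a feasible $(U,\lambda)$ within $\eta\zeta$ of the optimum.

This point has $\lambda\ge(1-\epsilon/2)J_\infty$, and (6) gives $\mathrm{tail}_N(U)\le\zeta$. Keeping the $N$ largest eigenvalues yields $U_N$ with $U-\zeta I\preceq U_N\preceq U$. Hence $U_N\in\mathcal U$ and

$$(1+\epsilon/4)\big(S+\Gamma(U_N)\big)\succeq S+\Gamma(U)\succeq\lambda KK^\top.$$

The value of $U_N$ is thus at least $(1-3\epsilon/4)J_\infty$. The remaining slack allows its factors to be shrunk slightly and rounded to rationals. ∎

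**Remark 1.** Taking $R=KCK^\top-S$ shows that $\operatorname{rank}K$ experiments attain every information matrix $C\succeq0$ for $\theta K$ that the relaxation attains. Exactness therefore also holds for the A- and D-criteria. For $r=n_x$ and a single constraint, the bounds of [5], [6] are comparable to ours. The gain arises for small $r$ or many constraints.

From rest there is a second, more special, route to exactness. It is the energy delay principle [14] applied to the input.

**Proposition 1.** *In setting (R), with $\operatorname{Tr}U\le E$ as the only constraint, Theorem 1 holds for every symmetric $R$ with $r$ replaced by $n_u$ and $\Omega$ replaced by $\Omega'=(T+1)I-\Omega$. Corollary 1 holds with $r^*$ replaced by $n_u$ and the same change of penalty.*

*Proof.* Rotate the experiments so that $u_0^j=0$ for $j>n_u$, and advance these experiments to $Z^\top u^j$. Their energies are unchanged. The matrix $X(u^j)$ consists of a zero column and the first $T-1$ columns of $X(Z^\top u^j)$, so $\Gamma$ does not decrease. The penalty $\operatorname{Tr}(\Omega'U)$ falls by $\sum_{j>n_u}\|u^j\|^2\ge\mathrm{tail}_{n_u}(U)$. The proof of the corollary is unchanged. ∎

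### B. Finite sample identification on one trajectory

**Theorem 2.**

1. *Algorithm 1 produces one input of length $NT\le r^*T$ and energy at most $E$. On the noise-free model, from every initial state, it achieves*
$$S+\sum_{t=1}^{NT}x_tx_t^\top\succeq(J_\infty-\eta TE)KK^\top.$$
2. *For all $r,T\ge1$, there is an instance in setting (A) with $S=0$, $\operatorname{rank}K=r$ and $J_r\ge1$ that has the following property. No input of length less than $rT$, whatever its energy, achieves $\sum_tx_tx_t^\top\succeq\lambda KK^\top$ from rest for any $\lambda>0$.*

*Proof.* Each segment of the trajectory is an experiment with some initial state. The first claim thus follows from Lemma 1 and Corollary 1.

For the second, take $\theta=0$, $n_y=p=1$, $q=T$ and $n_u=r^2T$. Then $x_T=(0,u_{T-1},\dots,u_0)$ for every initial state. Let $K$ have a zero first row above a block $K'\in\mathbb R^{n_uT\times r}$. Choosing $r$ experiments whose final covariates are the columns of $K$ gives $J_r\ge1$ with $E=\|K\|_F^2$.

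Suppose that an input of length $T'=rT-1$ achieves some $\lambda>0$; shorter inputs can be padded with zeros. Then $K=[x_1\ \cdots\ x_{T'}]a$ for some $a\in\mathbb R^{T'\times r}$. So $K'$ lies in the image of a polynomial map in $(n_u+r)T'$ variables. Since

$$(n_u+r)T'=n_uTr-r<n_uTr,$$

this image has measure zero. Choose $K'$ of full column rank outside it. ∎

We now apply Algorithm 1 to the noisy system with true parameter $\theta^*$. Take $S=0$, let $K$ have $r$ columns, and suppose that the algorithm returns $\lambda>0$. Lemma 2 gives weights with $\sum_jX(u^j)a^j=K$. Stack them into a matrix $a$ with rows $a_1^\top,\dots,a_{NT}^\top$, so that $a^\top a\preceq I/\lambda$. We use these weights as instruments in the one-step estimate

$$\hat\psi=\hat\theta K+\sum_{t=1}^{NT}(y_t-\hat\theta x_t)a_t^\top$$

of $\theta^*K$. Let $\hat{\mathcal A}$ be the matrix in (2) for $\hat\theta$, and put

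$$\sigma^2=\|\Sigma_w\|,\qquad\Delta=\|\hat\theta-\theta^*\|,\qquad\beta=\sum_{i\in[T]}\|\hat{\mathcal A}^i\|.$$

**Theorem 3.** *In this situation, assume that $(x_0,\hat\theta)$ is independent of $w_0,w_1,\dots$. Fix $\delta\in(0,1)$ and let $\kappa=\sqrt{2\log(2/\delta)}$. With probability at least $1-\delta$,*

$$\sqrt\lambda\,\|\hat\psi-\theta^*K\|\le\sigma(\sqrt{n_y}+\sqrt r+\kappa)+\beta\Delta\sigma(\sqrt{n_xr}+\kappa)+\beta\Delta^2\Big(\sum_{t\in[NT]}\|x_t\|^2\Big)^{1/2}.$$

*Proof.* Condition on $(x_0,\hat\theta)$, which fixes $a$. The residuals $e_t=y_t-\hat\theta x_t$ satisfy

$$e_t=(\theta^*-\hat\theta)x_t+\Sigma_w^{1/2}w_t,\qquad x_{t+1}=\hat{\mathcal A}x_t+\mathcal B_uu_t+\mathcal B_we_t.$$

Within each segment, $x_t$ is the sum of the model's free response, its response to $u$, and its response to $e$. Collect the last of these in a matrix $\tilde X(e)$, which is linear in $e$. Young's inequality gives $\|\tilde X(e)\|_F\le\beta(\sum_{t\in[NT]}\|e_t\|^2)^{1/2}$.

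The weights annihilate the free responses, so $\sum_tx_ta_t^\top=K+\tilde X(e)a$. Hence

$$\hat\psi-\theta^*K=\Sigma_w^{1/2}\sum_tw_ta_t^\top+(\theta^*-\hat\theta)\tilde X(e)a.$$

The matrix $\sum_tw_ta_t^\top$ is distributed as $G(a^\top a)^{1/2}$, where $G$ is a standard Gaussian $n_y\times r$ matrix. The map $w\mapsto\tilde X(\Sigma_w^{1/2}w)a$ is linear, has rank at most $n_xr$, and has norm at most $\sigma\beta/\sqrt\lambda$ between Frobenius norms. Gaussian concentration [19] gives the first two terms of the bound, each with failure probability $\delta/2$. The part $(\theta^*-\hat\theta)x_t$ of $e_t$ gives the third. ∎

The leading term depends on $r$ and not on $n_x$. For fixed dimensions, the other two terms vanish as $T$ grows if $\beta$ and the average state power stay bounded and $\Delta=o(T^{-1/4})$.

### C. Hardness with fewer experiments

**Theorem 4.** *Fix $N\ge1$ and $\gamma\in(0,1)$. Consider setting (A) with any fixed $n_u\ge1$, or setting (R) with any fixed $n_u\ge N+1$. It is NP-hard to approximate $J_N$ within a factor $2^{b^{1-\gamma}}$, where $b$ is the bit length of the instance with $T$ written in unary.*

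*This holds even if $r^*\le N+1$, $\mathcal A$ is nilpotent, $S\succ0$ is diagonal, and total energy is the only constraint. It holds both for $K=I$ and for $K$ with $N+1$ columns.*

The idea is that $N$ experiments and their weights produce a polynomial matrix of rank at most $N$. For a matrix of size $N+1$, the vanishing determinant can encode quadratic equations.

We reduce from positive 1-in-3 satisfiability, which is NP-complete [20]. An instance consists of triples of distinct variables from $\xi_1,\dots,\xi_{n-1}$. It is satisfiable if some assignment in $\{0,1\}$ gives each triple the sum one. Put $m=N+1$, $h=n^2$ and $L=2h$. Let $\mathcal P$ be the space of vectors in $\mathbb R[z]^m$ of degree less than $L$. Below, $C$ denotes constants that depend only on $N$.

**Lemma 3.** *One can compute in polynomial time linear forms on $\mathcal P$ with coefficients in $\{0,\pm1\}$, namely targets $\ell_1,\dots,\ell_m$ and a list of tests, with the following properties.*

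1. *If the instance is satisfiable, there are polynomial matrices $\mathbf U$ ($m\times N$) and $\mathbf A$ ($N\times m$) of degree less than $L$ such that the columns $F^k$ of $F=\mathbf U\mathbf A$ lie in $\mathcal P$, satisfy $\ell_i(F^k)=\delta_{ik}$, and make all tests vanish. The squared coefficients sum to at most $n+N$ in $\mathbf U$, at most $n$ in each column of $\mathbf A$, and at most $n+n^2$ in each column of $F$.*
2. *Let $F$ have $m$ columns in $\mathcal P$, coefficients bounded by $M\ge1$, and $\ell_i(F^k)=\delta_{ik}$. Suppose that all tests on all columns, and all coefficients of $\det F$ of degree less than $L$, are at most $\zeta$ in absolute value. If $\zeta\le C^{-1}(LM)^{-m-2}$ for a sufficiently large $C$, the instance is satisfiable.*

*Proof.* Call $f\in\mathcal P$ structured if its components $3,\dots,m$ are constants and its first two components are

$$c+z^h\sum_{j\in[n]}\alpha_jz^{nj},\qquad\sum_{i\in[n]}s_iz^i+z^h\sum_{i,j\in[n]}P_{ij}z^{i+nj}.$$

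The numbers $c,\alpha_j,s_i,P_{ij}$ are distinct coefficients of $f$, so they are defined on all of $\mathcal P$. The targets are $\ell_1=c$, $\ell_2=P_{00}$ and, for $i\ge3$, the constant term of component $i$. The tests are:

- every coefficient that must vanish in a structured vector;
- $P_{i0}-P_{0i}$ and $P_{ii}-P_{0i}$ for $1\le i<n$;
- $P_{0i}+P_{0j}+P_{0k}-P_{00}$ for each triple $\{i,j,k\}$.

For the first claim, take a satisfying assignment and set $\xi_0=1$, $s(z)=\sum_i\xi_iz^i$ and $\alpha(z)=\sum_j\xi_jz^{nj}$. Define the block diagonal matrices

$$\mathbf U=\operatorname{diag}\big([1\ \ s]^\top,I_{N-1}\big),\qquad\mathbf A=\operatorname{diag}\big([1\ \ z^h\alpha],I_{N-1}\big).$$

All columns of $F$ are structured. The second has $P_{ij}=\xi_i\xi_j$ and the others have $P=0$. The stated properties follow.

For the second claim, make the columns of $F$ structured by deleting the coefficients in the first group of tests. Call the result $\tilde F$. Expanding the determinant and using submultiplicativity of $\|\cdot\|_1$ shows that the coefficients of $\det\tilde F$ below degree $L$ are at most $\zeta_1=C(LM)^m\zeta$ in absolute value.

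Rows $3,\dots,m$ of $\tilde F$ are rows of the identity matrix. Write $\alpha(z),s(z),P(z)$ for the three sums in the structured form of the first column, and use primes for the second column. The two columns have $c=1$ and $c'=0$, so

$$\det\tilde F\equiv s'+z^h\,(P'+\alpha s'-\alpha's)\pmod{z^L}.$$

The exponents $i+nj$ are distinct and smaller than $h$. It follows that $|s_i'|\le\zeta_1$ and $|P'_{ij}-s_i\alpha'_j|\le2M\zeta_1$, and we may assume $2M\zeta_1\le1$.

The matrix $(s_i\alpha'_j)$ has vanishing $2\times2$ minors, and $P'_{00}=1$. Hence $|P'_{ii}-P'_{0i}P'_{i0}|\le12M^2\zeta_1$. With $\tau_i=P'_{0i}$, the second group of tests gives

$$|\tau_i(1-\tau_i)|\le C(LM)^{m+2}\zeta\le1/20.$$

So $\tau_i$ is within $1/10$ of some $\xi_i\in\{0,1\}$. By the third group of tests, the sum of each triple differs from one by at most $3/10+\zeta<1$. It therefore equals one. ∎

*Proof of Theorem 4.* Fix a small rational $\epsilon>0$ and a large integer $\mu$, both to be chosen below.

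*Part 1: The system.* Take $p=1$ and $A_1=0$, so that $\mathcal A^{q+1}=0$. Associate with inputs and weight vectors the polynomials

$$u^j(z)=\sum_tu_t^jz^t,\qquad a^j(z)=\sum_ta_t^jz^{T-t},\qquad f(z)=\sum_ju^j(z)a^j(z)=\sum_tf_tz^t.$$

Then

$$\sum_jX(u^j)a^j=\Big(\sum_{i=1}^qB_if_{T-1-i},\ f_{T-1},\dots,f_{T-q}\Big).\tag{7}$$

By choosing $B_1,\dots,B_q$, we can place any linear forms of $f_{T-1-q},\dots,f_{T-2}$ in the output block of (7). We extract an element of $\mathcal P$ from these coefficients as follows.

- In setting (R), take $q=L$ and $T=L+1$. Use the first $m$ components of $f$ modulo $z^L$.
- In setting (A), put $\Lambda=mL$, $T=(m+1)\Lambda+1$ and $q=T-1-L$, and use only the first component of $f$. Its coefficients of degrees $i\Lambda,\dots,i\Lambda+L-1$ form component $i$ of the element of $\mathcal P$, for $i=1,\dots,m$. Its other coefficients of degrees $L,\dots,(m+1)\Lambda-1$ are called guards and are added to the tests.

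The outputs are the $m$ targets, then $\mu$ times each test, then one output that is identically zero. In setting (A), the coefficient of degree $L$ is a guard, so $B_q\ne0$. The minimal polynomial of $\mathcal A$ is then $z^{q+1}$, and $\mathcal W$ consists exactly of the weights with $\deg a(z)\le L$.

Set $E=n+N$, $S=\operatorname{diag}(\epsilon I_m,I)$ and $S_0=\operatorname{diag}(0_m,I)$. Let $K$ be the identity or its first $m$ columns $e_1,\dots,e_m$. For $K=I$, the zero output forces $J_\infty\le1$. Thus $r^*\le m$ in both cases.

*Part 2: Satisfiable instances.* Take $\mathbf U$ and $\mathbf A$ from Lemma 3. In setting (R), let $u^j$ be column $j$ of $\mathbf U$. In setting (A), let $u^j(z)=\sum_iz^{i\Lambda}\mathbf U_{ij}(z)$. Unused input channels are zero. The total energy is at most $E$.

With the weights $a^{jk}(z)=\mathbf A_{jk}(z)$, equation (7) gives

$$\sum_jX(u^j)a^{jk}=e_k+d^k,\qquad k=1,\dots,m.$$

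Here $d^k$ is supported on the input lags, $\|d^k\|^2\le n+n^2$, and $\sum_j\|a^{jk}\|^2\le n$. By Lemma 2, $e_ke_k^\top\preceq2n^2(S_0+\Gamma(U))$. Summing over $k$ and adding $S_0$ gives $I\preceq3mn^2(S+\Gamma(U))$. Therefore $J_N\ge1/(3mn^2)$.

*Part 3: If $J_N\ge2\epsilon$, the instance is satisfiable.* In this case, some $N$ admissible experiments satisfy $S_0+\Gamma(U)\succeq\epsilon e_ke_k^\top$ for all $k\le m$. Lemma 2 gives $d^k$ and $a^{jk}\in\mathcal W$ with

$$e_k=S_0d^k+\sum_jX(u^j)a^{jk},\qquad\|d^k\|^2+\sum_j\|a^{jk}\|^2\le1/\epsilon.$$

Let $f^k(z)=\sum_ju^j(z)a^{jk}(z)$, and let $F$ have as its columns the elements of $\mathcal P$ extracted from $f^1,\dots,f^m$. By Cauchy–Schwarz, all coefficients are bounded by $M=\sqrt{E/\epsilon}$. By (7), $\ell_i(F^k)=\delta_{ik}$, and all tests are at most $\zeta_0=1/(\mu\sqrt\epsilon)$ in absolute value. It remains to bound $\det F$.

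In setting (R), $F$ is congruent modulo $z^L$ to the product of an $m\times N$ and an $N\times m$ matrix. Hence $\det F\equiv0\pmod{z^L}$.

In setting (A), the $N\times m$ matrix $(a^{jk}(z))$ has degree at most $L$. It annihilates some nonzero $g\in\mathbb R[z]^m$ of degree at most $NL$, because this requirement consists of $N(NL+L+1)$ homogeneous equations in $(N+1)(NL+1)$ unknowns. Normalize $\sum_k\|g_k\|_1=1$. We have $\sum_kf^kg_k=0$.

Consider the coefficients of degrees $i\Lambda,\dots,(i+1)\Lambda-1$ in the first component of this identity, for $1\le i\le m$. Multiplication by $g_k$ raises degrees by at most $NL=\Lambda-L$. So the only contributions come from $z^{i\Lambda}(Fg)_i$, which lies entirely in this range, and from the guards. The guards contribute at most $\zeta_0$ to each coefficient. Thus all coefficients of $Fg$ are at most $\zeta_0$ in absolute value.

Choose $k$ with $\|g_k\|_1\ge1/m$. The identity $(\det F)g=\operatorname{adj}(F)Fg$ gives $\|g_k\det F\|_1\le C(LM)^m\zeta_0$. Mahler's inequality [21] states that

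$$\|\phi\|_1\|\psi\|_1\le2^{\deg\phi+\deg\psi}\|\phi\psi\|_1$$

for nonzero polynomials $\phi,\psi$. Both $g_k$ and $\det F$ have degree less than $mL$, so $\|\det F\|_1\le C4^{mL}(LM)^m\zeta_0$.

In both settings, the second claim of Lemma 3 now applies if $\mu\ge C4^{mL}(LM)^{2m+2}/\sqrt\epsilon$.

*Part 4: The gap.* Such a $\mu$ needs $O(n^2+\log(1/\epsilon))$ bits. Hence $b\le n^{c_0}\log_2(1/\epsilon)$ for large $n$, with a constant $c_0$ independent of $\epsilon$. Take $\epsilon=2^{-n^{c_1}}$ with a fixed integer $c_1>c_0/\gamma$. The reduction runs in polynomial time. The values in the satisfiable and unsatisfiable cases differ by a factor of at least $2^{n^{c_1}}/(6mn^2)$, which exceeds $2^{b^{1-\gamma}}$ for large $n$. ∎

## IV. Examples

Both examples can be checked by hand.

*Two deficient directions.* The first example contradicts [1, Theorem 2]. Take $y_t=\frac12y_{t-1}+u_{t-1}$ with $n_y=n_u=2$, period two, and past covariance $S=\operatorname{diag}(0,6)\otimes I_2$. After normalization, the relaxation in [1] maximizes the smallest eigenvalue of

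$$S+g_0g_0^\top\otimes U_0+g_1g_1^\top\otimes U_1,\qquad g_0=(2,1),\quad g_1=(-\tfrac23,1),$$

subject to $\operatorname{Tr}U_0+\operatorname{Tr}U_1\le2$. Here $U_0\succeq0$ and $U_1\succeq0$ belong to the frequencies $0$ and $\pi$.

The choice $U_0=I$, $U_1=0$ has value $3$. Taking the inner product with $\frac12vv^\top\otimes I_2$, where $v=(2,-1)/\sqrt5$, bounds every value by

$$\tfrac65+\tfrac9{10}\operatorname{Tr}U_0+\tfrac{49}{90}\operatorname{Tr}U_1\le3.$$

So every optimal solution has $U_1=0$, and eigenvector rounding returns a constant input. Its outputs span a single direction, so its value is $0$. The feasible input $u_t=(1,(-1)^t)$ has a positive value.

*One deficient direction.* Even in the exact regime, ties must be broken. Take the scalar system $y_t=u_{t-1}$ with $p=q=1$, in setting (R), with $T=3$, $E=1$, $S=0$ and $K=e_1$. Then

$$\Gamma(U)=\begin{bmatrix}U_{00}+U_{11}&U_{01}+U_{12}\\U_{01}+U_{12}&\operatorname{Tr}U\end{bmatrix}.$$

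The optimal value is $1$, attained exactly by $U=\operatorname{diag}(\tau,1-\tau,0)$ with $\tau\in[0,1]$. For $\tau=\frac12$, the leading eigenvector $(1,1,0)/\sqrt2$ has value $\frac34$. The same matrix is optimal for $K=I$, where this eigenvector has value $\frac12$ instead of $1$. This contradicts the rounding rule of [2, Theorem 4]. Minimizing $\operatorname{Tr}(\Omega U)$ selects $\tau=0$, which is a single optimal experiment.

## V. Conclusion

Under a total energy constraint, finite-horizon open-loop design becomes exactly convex at $r^*$ experiments for arbitrary initial states, and at $\min\{r^*,n_u\}$ experiments from rest. Below these thresholds it is NP-hard to approximate in the worst case. The bound $r^*$ also holds under any number of causal energy constraints.

Our hard instances use informative past data and a growing model order. We do not settle the complexity for $S=0$ or for a fixed order. Amplitude constraints, feedback, and designs that exploit a known nonzero initial state also lie outside our results.
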